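# Subsampling Spectral Clustering Attains Exponential Accuracy at the Optimal Subsample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling spectral clustering (SSC) labels all $N$ nodes of a network from the edges incident to $n$ sampled nodes. Under the stochastic block model with edge density $\rho$ and eigengap $\lambda_K$, the available error bounds decay polynomially in $n$ and require $n\rho\lambda_K^2\gg\log N$. We show that, if the entire network is dense enough, the same algorithm has an exponentially small misclustered rate without regularization or refinement. It can succeed even when $n\rho\lambda_K^2\to0$. The number of communities $K$ may grow, and their sizes may be unequal. In the planted partition model the exponent is optimal up to a constant. As $K\to\infty$ in that model, we also find a sharp subsample size of order $K\log K/\rho$. Above it SSC labels almost every node correctly, and below it every method mislabels almost every node.

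## 1. INTRODUCTION

Many analyses of a network begin by dividing its nodes into communities, and spectral clustering is a standard way to do so. Its behavior under the stochastic block model (SBM; Holland et al., 1983) is well studied when the whole adjacency matrix is used. Rohe et al. (2011) and Lei and Rinaldo (2015) obtained misclustered rates that decay polynomially in the degree. Abbe et al. (2020) and Zhang (2024) obtained exponential rates for a bounded number of communities.

For a large network, one would rather decompose a small part of the matrix. Mukherjee et al. (2021) clustered many small subgraphs and merged the results. Bhadra et al. (2025) clustered one subgraph on $n$ nodes and assigned the other nodes individually. With $N$ nodes, $K$ communities and edge density $\rho$, their exact recovery guarantee assumes $n\rho\gtrsim K^4\log N$.

Deng et al. (2021) introduced subsampling spectral clustering (SSC). It applies k-means to the leading left singular vectors of the normalized $N\times n$ matrix of edges incident to the sample. Their Theorem 2 bounds the misclustered rate by a multiple of $K\log N/(Nn\rho\lambda_K^2)$, where $\lambda_K$ is the population eigengap. Section 3.4 shows that this cannot hold as printed. Their singular vector bound, combined with the argument of Rohe et al. (2011), gives instead

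$$\frac{C\bar\pi K\log N}{n\rho\lambda_K^2},\tag{1}$$

where $\bar\pi\ge1/K$ is the largest community proportion. Qing (2026a) recently obtained the corresponding rate $\log N/(n\rho)$ for an unnormalized version with bounded $K$.

These bounds compare the sampled matrix with its expectation. Even without the logarithm, such a comparison stops at $n\rho\lambda_K^2\asymp1$, the Kesten–Stigum bound (Decelle et al., 2011) for the subgraph induced by the sample. Likelihood refinement yields optimal exponents in bipartite models (Zhou and Amini, 2020), but its spectral initialization rests on a comparison of the same kind. It is therefore natural to ask how small a sample SSC actually needs.

We replace (1) by an exponential bound for the unchanged algorithm. For communities of comparable size and a positive definite connectivity matrix, the bound is

$$\exp(-cKn\rho\lambda_K^2).$$

In the planted partition model, this lowers the requirement from $n\rho\gg K^2\log N$ to $n\rho\gtrsim K\log K$, and it gives exact recovery at $n\rho\gtrsim K\log N$. We prove that both orders are optimal. For $K\to\infty$ we determine the best constant in front of $K\log K$ and show that SSC attains it. The price is a density condition on the entire network, stated in Section 3.1.

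Several ingredients come from earlier work. The short side of a rectangular matrix is known to be estimable through its Gram matrix, especially after deleting the diagonal (Florescu and Perkins, 2016; Cai et al., 2021; Ndaoud et al., 2022; see also Qing, 2026b). Our leave-one-out step adapts Abbe et al. (2020). Even et al. (2024) showed that exact k-means can handle Gaussian mixtures at squared separation of order $\log K$. The order $K\log K$ also appears in the detection threshold for a fully observed network (Banks et al., 2016). Our task is to cluster the long side of a matrix that is normalized by random, possibly zero, degrees, when its singular vectors need not approach their population counterparts.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendices.

## 2. SUBSAMPLING SPECTRAL CLUSTERING UNDER THE BLOCK MODEL

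### 2.1. Model and Notation

Let $z\in[K]^N$ with $K\ge2$, and let $B=\rho Q$ be a symmetric $K\times K$ matrix. The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}$, $i<j$, are independent Bernoulli$(B_{z_iz_j})$. A set $\mathcal S$ of $n$ nodes is chosen independently of the edges, and we condition on it.

Community $k$ is $\mathcal C_k$, and $\mathcal S_k=\mathcal C_k\cap\mathcal S$. Their sizes are $N_k=N\pi_k$ and $n_k=nw_k$. Put

$$m=n\rho,\qquad d=N\rho,\qquad \bar\pi=\max_k\pi_k,\qquad \alpha=\min_k\min(\pi_k,w_k).$$

The misclustered rate of an estimate $\hat z$ is

$$\mathcal R=\min_\phi N^{-1}\#\{i:\phi(\hat z_i)\ne z_i\},$$

where $\phi$ ranges over permutations of $[K]$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

### 2.2. The Algorithm

Let $A^s\in\{0,1\}^{N\times n}$ consist of the columns of $A$ in $\mathcal S$. Let $D_r=\operatorname{diag}(D_1,\dots,D_N)$ and $D_c$ be the diagonal matrices of its row and column sums. Set $L=D_r^{-1/2}A^sD_c^{-1/2}$, with negative powers of zero read as zero. For a square matrix $H$ and $\chi\in\{0,1\}$, write $H^\chi=H-\chi\operatorname{diag}(H)$.

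**Algorithm 1.** Input: $A^s$, $K$ and $\chi$.

1. Form $L$.
2. Let $V\in\mathbb R^{n\times K}$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of $(L^\top L)^\chi$.
3. Let $\widehat U\in\mathbb R^{N\times K}$ be an orthonormal basis of the column space of $LV$.
4. Return a global minimizer $\hat z$ of the k-means criterion for the rows $\widehat U_i$.

For $\chi=0$, $\widehat U$ spans the leading left singular space of $L$, so Algorithm 1 is the SSC method of Deng et al. (2021). The choice $\chi=1$ is a diagonal-deleted variant, which needs a weaker assumption.

### 2.3. Computation of the Last Step

Global k-means is expensive when $K$ is large. We therefore also analyze the following replacement, which costs $O(NK^2)$ operations.

**Step 4′.** Among the rows of $F=D_c^{-1/2}V$, pick one, and repeatedly add the row farthest from those already picked until there are $K$ (Gonzalez, 1985). Label each sampled node by the nearest picked row. Average $\widehat U_j$ over each resulting class, and assign each unsampled node $i$ to the average nearest to $\widehat U_i$.

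## 3. THEORETICAL PROPERTIES

### 3.1. Assumptions and Effective Subsample Size

Let $\lambda=\lambda_K$ be the $K$th singular value of the matrix obtained from $L$ by replacing each $A_{ij}$ with $B_{z_iz_j}$. Define

$$\epsilon=\sqrt{\frac{\log N}{N\rho}}+\frac nN,\qquad \omega=\max_{a,a'}\sum_k\pi_k|Q_{ka}-Q_{ka'}|.$$

- **(A1) (Connectivity)** $\rho\le1/2$ and $b\le Q_{kl}\le1$ for a constant $b>0$.
- **(A2) (Size of the entire network)** $\epsilon\le c_*\alpha\lambda^5$.
- **(A3) (Profile spread)** $m\lambda\ge C_*$ and $m\lambda^2\ge C_*\rho^{\chi}\omega$, where $\rho^0=1$ and $\rho^1=\rho$.

Here $c_*$ is sufficiently small and $C_*$ is sufficiently large, depending only on $b$. The constants $c,C>0$ also depend only on $b$ and may change from line to line. All other parameters may vary with $N$.

If $\alpha$ and $\lambda$ are bounded below, (A2) asks only that $N\rho\ge C\log N$ and $n\le cN$, and (A3) asks only that $n\rho\ge C$.

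Let $J=\operatorname{diag}(\pi)^{1/2}Q\operatorname{diag}(w)^{1/2}$. Then $\lambda$ is the smallest singular value of $\operatorname{diag}(Qw)^{-1/2}J\operatorname{diag}(Q\pi)^{-1/2}$. The smallest singular value $\sigma_K(J)$ is at most the norm of any row or column of $J$. Hence

$$b\lambda\le\sigma_K(J)\le\min(\lambda,\sqrt\alpha).\tag{2}$$

The misclustered rate will be governed by the effective subsample size

$$s=\min\left\{\frac{m\lambda^2}{\bar\pi},\ m\lambda\sqrt{\frac{\alpha}{\bar\pi}}\right\}.$$

By (2), $bm\lambda^2\le s\le m\lambda\le m$. If all $\pi_k$ and $w_k$ are of order $1/K$ and $Q$ is positive definite, then $\lambda\lesssim1/K$ and $s\asymp Kn\rho\lambda^2$.

### 3.2. Population Analysis

We take expectations after normalizing the rows. Write $L^\top L=D_c^{-1/2}WD_c^{-1/2}$, where

$$W=\sum_{i=1}^N\frac{a_ia_i^\top}{D_i}$$

and $a_i$ is the $i$th row of $A^s$. Let $a^{(k)}$ have independent Bernoulli$(B_{kz_j})$ entries for $j\in\mathcal S$, with sum $|a^{(k)}|$. Define

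$$\mathcal W=\sum_kN_k\,\mathbb E\frac{a^{(k)}a^{(k)\top}}{|a^{(k)}|},\qquad \mathcal D=\operatorname{diag}(d_{z_j})_{j\in\mathcal S},\qquad d_a=d\,(Q\pi)_a.$$

Let $Z\in\mathbb R^{n\times K}$ have the orthonormal columns $\mathbf 1_{\mathcal S_a}/\sqrt{n_a}$, and put $\Sigma=Z^\top\mathcal WZ$.

**Proposition 1 (Structure of the population Gram matrix).** *Assume (A1) and (A3). Then $\mathcal W^\chi=\Phi+\mathcal D\Gamma$, where $\Phi_{jl}$ depends only on $(z_j,z_l)$ and $\Gamma=\operatorname{diag}(\gamma_{z_j})$. Moreover:*

*(a) The matrix $M=\mathcal D^{-1/2}\mathcal W^\chi\mathcal D^{-1/2}$ preserves the column space of $Z$. Its eigenvalues on that space are at least $\max_a\gamma_a+g$, where $g=c\lambda^2$. Its other eigenvalues are at most $\max_a\gamma_a$.*

*(b) $cd\,(J^\top J+m^{-1}I)\preceq\Sigma\preceq Cd\,(J^\top J+m^{-1}I)$.*

The proof is in Appendix B.1. For SSC the numbers $\gamma_a$ are of order $1/m$ and represent sampling noise. They can be much larger than the signal $\lambda^2$. However, they are added to the informative and uninformative eigenvalues alike, so only their differences reduce the gap. Assumption (A3) controls these differences.

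### 3.3. Exponential Consistency

Let $Y_{ia}=\sum_{j\in\mathcal S_a}A_{ij}$, and put $\lambda_+=(\lambda^2+1/m)^{1/2}$. Define

$$X_i=\left(\frac{Y_{ia}}{\sqrt{n_aD_i}}\right)_{a\in[K]},\qquad u_i=\sqrt N\,\Sigma^{-1/2}X_i .$$

**Theorem 1 (Row-wise behavior of the singular vectors).** *Assume (A1)–(A3). With probability at least $1-N^{-3}$, there is an orthogonal matrix $O$ such that*

$$\big\|\sqrt N\,O^\top\widehat U_i-u_i\big\|\le\frac{C\epsilon}{\sqrt\alpha\,\lambda^4\lambda_+}\sqrt{\frac{D_i}{m}}\qquad\text{for all }i\in[N].$$

*On the same event, $\sum_iD_i\le2Nm$, and Step 4′ recovers the partition of $\mathcal S$ exactly.*

The proof is in Appendix B.2. The vector $u_i$ depends only on the numbers of sampled neighbors that node $i$ has in each community. Thus SSC behaves as if it knew the labels of the sample. This leads to the main result.

**Theorem 2 (Exponential misclustered rate).** *Assume (A1)–(A3) and $s\ge C_*\log(eK)$. With probability at least $1-1/N$, Algorithm 1 satisfies*

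$$\mathcal R\le\exp(-cs).$$

*If also $\alpha ns\ge C_*(K+\log N)$, the same conclusion holds with Step 4′ in place of Step 4.*

The proof is in Appendix B.3. We note three consequences.

First, $\mathcal R=0$ once $s\ge C\log N$. Since $s\ge bm\lambda^2$ and $\omega\le1$, under (A1) and (A2) SSC makes no error with high probability whenever (1) tends to zero.

Second, if $\alpha$ and $\lambda$ are bounded below, the rate is $\exp(-cn\rho)$ as soon as $n\ge C/\rho$. No factor $\log N$ is needed, although many rows of $A^s$ may be empty.

Third, if $\chi=1$ and $\rho\le1/K$, then (A3) follows from the condition on $s$, because $m\lambda^2\ge s/K$.

### 3.4. Optimality of the Subsample Size

Consider the planted partition model

$$B=\rho\{(1-\beta)\mathbf 1\mathbf 1^\top+\beta I\},\qquad 0<\beta\le1-b.\tag{3}$$

If all $\pi_k$ and $w_k$ are of order $1/K$, then $\lambda\asymp\omega\asymp\beta/K$ and $s\asymp n\rho\beta^2/K$. Assumption (A2) becomes $\epsilon\le c\beta^5/K^6$, and (A3) holds whenever $s$ is large. Theorem 2 therefore gives

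$$\mathcal R\le\exp(-cn\rho\beta^2/K)\qquad\text{when}\qquad n\rho\beta^2\ge CK\log K.\tag{4}$$

The extra condition for Step 4′ then holds if $\rho\le1/(K+\log N)$.

**Proposition 2 (Lower bound).** *In model (3), let $\rho\le1/2$ and $K,n\le N/2$. Let the labels be independent, uniform and independent of $\mathcal S$. Any estimator based on $A^s$ satisfies, with probability at least $1-1/N$,*

$$\mathcal R\ge\tfrac18\exp(-Cn\rho\beta^2/K)-C\sqrt{K\log N/N}.$$

*This remains true if $\phi$ in the definition of $\mathcal R$ ranges over all maps $[K]\to[K]$.*

The proof is in Appendix B.4. It shows that the exponent in (4) has the right order, and so does the size $n\asymp K\log N/(\rho\beta^2)$ for exact recovery.

It also shows why the printed bound of Deng et al. (2021) needs correction. Take $K=2$, $\rho=N^{-1/2}$, $n=\lceil3\log N/\rho\rceil$ and a small fixed $\beta$. Their assumptions hold with probability tending to one, and their bound is $O(1/N)$. Yet every method has $\mathcal R\ge N^{-1/4}$ with probability tending to one. Allowing arbitrary maps $\phi$ covers their matching of clusters to nearest population centroids.

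With many communities, the constant in the subsample size can be found exactly.

**Theorem 3 (Sharp subsample size).** *In model (3), let the labels be independent, uniform and independent of $\mathcal S$. Fix $\beta\in(0,1)$, and suppose that $K\to\infty$, $\rho\to0$ and $K^6\epsilon\to0$. Put*

$$n^*=\frac{K\log K}{\rho\,h},\qquad h=-\log(1-\beta)-\beta .$$

*(a) If $\liminf n/n^*>1$, then SSC has $\mathcal R\to0$ in probability. So does the polynomial-time rule that labels $\mathcal S$ as in Step 4′ and gives every other node the most frequent label among its sampled neighbors.*

*(b) If $\limsup n/n^*<1$, then every estimator based on $A^s$ has $\mathcal R\to1$ in probability.*

The proof is in Appendix B.5. For $n\asymp n^*$, the condition on $\epsilon$ amounts to $N\rho\gg K^{12}\log N$. At this subsample size $n\rho\lambda_K^2\asymp(\log K)/K\to0$. Hence SSC succeeds far below the Kesten–Stigum bound of the sampled subgraph.

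## 4. CONCLUDING REMARKS

The two dimensions of the sub-adjacency matrix play different roles. The $N$ rows determine how well the right singular space is estimated. The $n$ columns need only supply enough edges to classify an individual node. Separating these roles gives an exponential rate for SSC and, in the planted partition model with many communities, the exact subsample size.

Three limitations remain. The powers in (A2) have not been optimized, and when $\alpha$ or $\lambda$ tends to zero, (A2) is stronger than the sparsity assumption of Deng et al. (2021). The constant in the exponent of Theorem 2 is not identified. Finally, we have not treated the spherical version of SSC for degree-corrected models.

## APPENDIX A: CONCENTRATION TOOLS

Call an event *likely* if it has probability at least $1-N^{-5}$. Under (A2), inequality (2) implies that $N$ is large, $d\ge\log N$, and

$$K\le1/\alpha\le N^{1/7},\qquad N_k\ge N^{6/7}.\tag{5}$$

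Besides Weyl's inequality and the usual scalar concentration inequalities, we use the following results.

*Matrix Bernstein inequality* (Tropp, 2012). Let $H_i$ be independent centered $p\times q$ matrices with $\|H_i\|\le r$. Suppose that $\|\sum\mathbb EH_iH_i^\top\|$ and $\|\sum\mathbb EH_i^\top H_i\|$ are at most $v$. Then

$$\mathbb P\Big(\Big\|\sum H_i\Big\|\ge x\Big)\le(p+q)\exp\{-x^2/(2v+2rx/3)\}.$$

*Davis–Kahan theorem* (Davis and Kahan, 1970). Let $M$ and $\widehat M$ be symmetric. Suppose that the $K$th and $(K+1)$th largest eigenvalues of $M$ differ by at least $g$, and that $\|\widehat M-M\|\le g/4$. Then their leading rank-$K$ eigenprojections differ by at most $C\|\widehat M-M\|/g$ in operator norm.

*Finner's inequality* (Finner, 1992). If $f_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^2)^{1/2}$.

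Each edge enters at most two rows of $A^s$. Thus, for functions $f_i$ of the individual rows, Chernoff and Bernstein bounds hold as for independent summands, with the exponent halved. In particular, if $0\le f_i\le r$, then

$$\mathbb P\Big(\sum f_i>2\sum\mathbb Ef_i+2rx\Big)\le e^{-x}.\tag{6}$$

Applying Finner's inequality to $e^{tf_i}$ and expanding at $t=0$ also gives $\operatorname{Var}(\sum f_i)\le2\sum\operatorname{Var}f_i$ for real $f_i$.

**Lemma 1.** *Assume (A1)–(A3).*

*(a) It is likely that $\|W-\mathcal W\|+\|D_c-\mathcal D\|\le C\epsilon d$.*

*(b) Fix $j\in\mathcal S$. Let $F'\in\mathbb R^{n\times K}$ be determined by the edges not incident to $j$ and by independent randomness. It is likely that*

$$\|e_j^\top(W-\mathcal W)F'\|\le C\epsilon d\,\|F'\|_{2,\infty}.$$

*Both statements also hold with $W^\chi-\mathcal W^\chi$ in place of $W-\mathcal W$.*

*Proof.* (a) Each $a_ia_i^\top/D_i$ is an orthogonal projection and is dominated by $\operatorname{diag}(a_i)$. The terms with $i\notin\mathcal S$ are independent, with variance parameter at most $d$. By matrix Bernstein, their sum is likely to be within $C\sqrt{d\log N}$ of its mean.

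The terms with $i\in\mathcal S$ have total norm at most $\max_{j\in\mathcal S}\sum_{i\in\mathcal S}A_{ij}$, which is likely to be at most $C(m+\log N)$. Their population counterparts have total norm at most $m=dn/N$. The bound on $D_c$ follows from Bernstein's inequality.

(b) For $i\ne j$, obtain a probability vector $\nu_i$ by setting the $j$th entry of $a_i$ to one and dividing by the sum. The $j$th row of $W$ is $\sum_{i\ne j}A_{ij}\nu_i^\top$. The vectors $\nu_i$ and the matrix $F'$ are jointly independent of the edges at $j$. Conditioning on them, matrix Bernstein shows that it is likely that

$$\Big\|\sum_{i\ne j}(A_{ij}-B_{z_iz_j})\nu_i^\top F'\Big\|\le C\sqrt{d\log N}\,\|F'\|_{2,\infty}.$$

It remains to bound the $\ell_1$ distance between $\sum_{i\ne j}B_{z_iz_j}\nu_i$ and $\mathcal We_j$. This distance is at most $2m+T$, where

$$T=\Big\|\sum_{i\notin\mathcal S}B_{z_iz_j}(\nu_i-\mathbb E\nu_i)\Big\|_1 .$$

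For $l\ne j$, a Chernoff bound on the remaining entries of the row gives $\mathbb E\nu_{il}^2\le C\rho/m^2$. Hence coordinate $l$ of the sum has standard deviation at most $C\sqrt d/n$. Coordinate $j$ has standard deviation at most $\rho\sqrt N\le\sqrt d$. Thus $\mathbb ET\le C\sqrt d$.

Changing one row changes $T$ by at most $2\rho$. By the bounded differences inequality, it is likely that $T\le C\sqrt{d\log N}$.

The last assertion follows from $\|\operatorname{diag}(W-\mathcal W)\|\le\|W-\mathcal W\|$. ∎

## APPENDIX B: PROOFS OF THE RESULTS

### B.1. Proof of Proposition 1

For $0<t\le1$, put

$$G_k(t)=\mathbb Et^{|a^{(k)}|},\qquad p_{ka}(t)=\frac{B_{ka}}{1-(1-t)B_{ka}},\qquad p_k(t)=(p_{kz_j}(t))_{j\in\mathcal S}.$$

After tilting the law of $a^{(k)}$ by $t^{|a^{(k)}|}$, its entries are independent Bernoulli$(tp_{kz_j})$. The identity $1/x=\int_0^1t^{x-1}dt$ therefore gives $\mathcal W=\Phi+\mathcal D\operatorname{diag}(\gamma^0_{z_j})$, with

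$$\Phi=\sum_kN_k\int_0^1tG_k\,p_kp_k^\top\,dt,\qquad \gamma^0_a=\frac1{d_a}\sum_kN_k\int_0^1G_k\,p_{ka}(1-tp_{ka})\,dt .$$

This is the claimed decomposition for $\chi=0$. For $\chi=1$ it holds with $\gamma_{z_j}=-\Phi_{jj}/d_{z_j}$.

By (A1),

$$e^{-2m(1-t)}\le G_k(t)\le e^{-bm(1-t)},\qquad B_{ka}\le p_{ka}\le2B_{ka},\qquad tp_{ka}\le\tfrac12 .$$

Hence $\int_0^1G_k\asymp1/m$ and $\gamma_a^0\asymp1/m$. As functions of $B_{ka}\in[0,\rho]$, the quantities $p_{ka}(1-tp_{ka})$ and $p_{ka}^2$ vanish at zero and have Lipschitz constants $C$ and $C\rho$, respectively. Also $d_a\ge bd$ and $|d_a-d_{a'}|\le d\omega$. Consequently

$$\max_a\gamma_a-\min_a\gamma_a\le C\rho^\chi\omega/m.\tag{7}$$

Let $J_t$ be defined like $J$, with $p_{ka}(t)/\rho$ in place of $Q_{ka}$. Then $\|J_t-J\|\le1-t$ and

$$\sum_kN_kZ^\top p_kp_k^\top Z=dm\,J_t^\top J_t .$$

If $1-t\le1/m$, then $1-t\le b\lambda/2$, so $J_t^\top J_t\succeq J^\top J/4$ by (2). On this interval $tG_k\ge c$. For every $t$, we have $J_t^\top J_t\preceq2J^\top J+2(1-t)^2I$. Integrating and using $m\lambda\ge1$ yields

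$$cd\,J^\top J\preceq Z^\top\Phi Z\preceq Cd\,J^\top J.$$

Together with $\gamma_a^0\asymp1/m$, this proves (b).

The matrices $\mathcal D$ and $\Gamma$ preserve the column space of $Z$ and its orthogonal complement, and $\Phi$ vanishes on the complement. Thus $M$ acts as $\Gamma$ on the complement. On the column space its eigenvalues are at least $\min_a\gamma_a+c\lambda^2$. Now (7) and (A3) give (a). ∎

### B.2. Proof of Theorem 1

For each $j\in\mathcal S$, form an auxiliary network by resampling the edges at $j$ independently. We work on the event that Lemma 1(a) holds for the original network and all the auxiliary ones, and that Lemma 1(b) holds for each matrix $F'$ below. This event has probability at least $1-N^{-3}$. On it, $\sum_iD_i=\operatorname{tr}D_c\le2nd=2Nm$.

Let $\widehat M=D_c^{-1/2}W^\chi D_c^{-1/2}$, and let $\Lambda$ be the diagonal matrix of its $K$ leading eigenvalues. Then $W^\chi F=D_cF\Lambda$, and $\|\Lambda\|\le1$ because $0\preceq W\preceq D_c$. Moreover, $\|\widehat M-M\|\le C\epsilon\le g/4$.

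By Proposition 1, the entries of $\Lambda$ are at least $\max\gamma_a+3g/4$, and the other eigenvalues are at most $\max\gamma_a+g/4$. Write $F=ZG+R$ with $G=Z^\top F$. Since $\mathcal D$ commutes with $ZZ^\top$, the Davis–Kahan theorem gives

$$\|R\|\le\frac{C\epsilon}{g\sqrt d},\qquad \frac c{\sqrt d}\le\sigma_K(G)\le\|G\|\le\frac C{\sqrt d}.\tag{8}$$

**Step 1: resampling one node.** Let $f=\|F\|_{2,\infty}$. Fix $j$, and mark the quantities of its auxiliary network by primes.

Flipping one entry of a binary vector $a$ changes $aa^\top/|a|$ by at most 3 in entrywise $\ell_1$ norm. The two sub-adjacency matrices differ in at most $Cd$ entries. Therefore

$$E=(W')^\chi F-D_c'F\Lambda=\{(W')^\chi-W^\chi\}F-(D_c'-D_c)F\Lambda$$

satisfies $\|E\|_F\le Cdf$.

Put $\widetilde V=(D_c')^{1/2}F$, so that $\widehat M'\widetilde V-\widetilde V\Lambda=(D_c')^{-1/2}E$. Expand this identity in the nonleading eigenvectors of $\widehat M'$. Their eigenvalues lie at least $g/2$ below those in $\Lambda$, so

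$$\|(I-V'V'^\top)\widetilde V\|_F\le C\sqrt d\,f/g .$$

With $H=V'^\top\widetilde V$, this gives $\|F-F'H\|_F\le Cf/g$.

The spans of $V$ and $V'$ are both within $C\epsilon/g$ of the column space of $Z$, and $\|\widetilde V-V\|\le C\epsilon$. Hence $\|H\|,\|H^{-1}\|\le2$, and $\|F'\|_{2,\infty}\le Cf/g$. Applying Lemma 1(b) to $F'$ and Lemma 1(a) to the difference $F-F'H$, we obtain

$$\|e_j^\top(W^\chi-\mathcal W^\chi)F\|\le C\epsilon df/g.\tag{9}$$

**Step 2: the right vectors.** By (9) and Lemma 1(a),

$$F\Lambda-\Gamma F=\mathcal D^{-1}\Phi F+\Xi,\qquad\|\Xi\|_{2,\infty}\le C\epsilon f/g .$$

Subtract two rows $j,l\in\mathcal S_a$. The terms involving $\Phi$ cancel, and $\Lambda-\gamma_aI\succeq(3g/4)I$. Thus $\|F_j-F_l\|\le C\epsilon f/g^2$. Averaging over $l$ gives $\|R\|_{2,\infty}\le C\epsilon f/g^2\le f/2$.

Since $\|ZG\|_{2,\infty}\le C(\alpha nd)^{-1/2}$, it follows that $f\le C(\alpha nd)^{-1/2}$ and

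$$\|R\|_{2,\infty}\le C\epsilon\lambda^{-4}(\alpha nd)^{-1/2}.\tag{10}$$

By (8), rows of $ZG$ from different communities are at least $c(nd)^{-1/2}$ apart. By (A2), the right side of (10) is at most $Cc_*(nd)^{-1/2}$. Every within-community distance between rows of $F$ is therefore smaller than every between-community distance. So Step 4′ recovers the partition of $\mathcal S$.

**Step 3: the left vectors.** The matrix $X=D_r^{-1/2}A^sZ$ has rows $X_i^\top$. The column space of $LV$ is that of

$$\widetilde U=X\Sigma^{-1/2}+E',\qquad E'=D_r^{-1/2}A^sRG^{-1}\Sigma^{-1/2}.$$

Proposition 1(b) gives $\Sigma\succeq cd\lambda_+^2I$, so $\|G^{-1}\Sigma^{-1/2}\|\le C/\lambda_+$. From $\|W\|\le2d$ and (8), $\|E'\|\le C\epsilon/\lambda^3$. Also $\|X^\top X-\Sigma\|\le C\epsilon d$. Hence $\|\widetilde U^\top\widetilde U-I\|\le C\epsilon/\lambda^3$, and

$$\widehat UO=\widetilde U(\widetilde U^\top\widetilde U)^{-1/2}$$

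for some orthogonal $O$. Finally, (10) and $\|X_i\|\le\sqrt{D_i/(\alpha n)}$ give

$$\sqrt N\|E'_i\|\le\frac{C\epsilon}{\sqrt\alpha\,\lambda^4\lambda_+}\sqrt{\frac{D_i}m},\qquad\|u_i\|\le\frac C{\sqrt\alpha\,\lambda_+}\sqrt{\frac{D_i}m}.$$

The row error in the theorem is at most $2\sqrt N\|E_i'\|+C\epsilon\lambda^{-3}\|u_i\|$, which proves the claim. ∎

### B.3. Proof of Theorem 2

**Step 1: separation and tails.** Put $m_k=m(Qw)_k$. Let $\bar u_k$ be the value of $u_i$ at $Y_{ia}=n_aB_{ka}$, namely

$$\bar u_k=\sqrt d\,\{\pi_k(Qw)_k\}^{-1/2}\,\Sigma^{-1/2}J^\top e_k .$$

By Proposition 1(b) and (2), $dJ\Sigma^{-1}J^\top\succeq c(\lambda/\lambda_+)^2I$. We can therefore choose $\Delta=c\lambda/\lambda_+$ such that, with $\Delta_k=\Delta/\sqrt{\pi_k}$,

$$\|\bar u_k-\bar u_l\|\ge2(\Delta_k+\Delta_l)\qquad(k\ne l).$$

Fix $i\in\mathcal C_k$ and a unit vector $v$. Let $v'$ be the unit vector along $\Sigma^{-1/2}v$, and put

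$$T=\sum_av_a'Y_{ia}/\sqrt{w_a},\qquad \bar T=\sum_av_a'n_aB_{ka}/\sqrt{w_a}.$$

Then $|\bar T|\le m$ and

$$|\langle v,u_i-\bar u_k\rangle|\le\frac C{\lambda_+\sqrt m}\left|\frac T{\sqrt{D_i}}-\frac{\bar T}{\sqrt{m_k}}\right|.\tag{11}$$

Both $T$ and $D_i$ are sums of independent terms bounded by $\alpha^{-1/2}$, with total variance at most $m$. Their means differ from $\bar T$ and $m_k$ by at most $\alpha^{-1/2}$, the difference coming from $A_{ii}=0$.

If $D_i\ge m_k/2$, the right side of (11) is at most $C(|T-\bar T|+|D_i-m_k|)/(\lambda_+m)$. It can exceed $t\Delta_k$ only if one of the two deviations exceeds $ctm\lambda/\sqrt{\pi_k}$. By Bernstein's inequality, this has probability at most $Ce^{-cs\min(t,t^2)}$.

The event $D_i<m_k/2$ has probability at most $e^{-cm}$. On it, the right side of (11) is at most $C/(\lambda_+\sqrt\alpha)$, which exceeds $t\Delta_k$ only if $ts\le Cm$. So the same tail bound holds in this case.

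Let $\mu_k=N_k^{-1}\sum_{i\in\mathcal C_k}\mathbb Eu_i$. Integrating the tail gives $\|\mu_k-\bar u_k\|\le C\Delta_k/\sqrt s$. Hence, with $\zeta_i=(u_i-\mu_{z_i})/\Delta_{z_i}$, for all $k\ne l$, unit $v$ and $t>0$,

$$\|\mu_k-\mu_l\|\ge\Delta_k+\Delta_l,\qquad\mathbb P(|\langle v,\zeta_i\rangle|>t)\le Ce^{-cs\min(t,t^2)}.\tag{12}$$

Scaling and rotation do not affect the algorithm, so we may cluster the points $\hat u_i=\sqrt NO^\top\widehat U_i$. By Theorem 1, (A2) and $\alpha\le1/K$,

$$\hat u_i=\mu_{z_i}+\Delta_{z_i}\zeta_i+\eta_i,\qquad\|\eta_i\|\le Cc_*\Delta\sqrt{\frac{D_i}{Km}},\qquad\sum_i\|\eta_i\|^2\le\frac{Cc_*^2N\Delta^2}K.\tag{13}$$

**Step 2: sums over subsets.** Put $\tau=1/12$ and $\kappa=\tau/(24K^{3/2})$. We claim it is likely that, for all $k$ and all $I\subseteq\mathcal C_k$,

$$\Big\|\sum_{i\in I}\zeta_i\Big\|\le\tau|I|+\kappa\sqrt{N_k|I|},\qquad\Big\|\sum_{i\in\mathcal C_k}\zeta_i\Big\|\le\kappa N_k.\tag{14}$$

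By (12), it is likely that $\max_i\|\zeta_i\|^2\le CK\log^2N$. Also $\mathbb E(\langle v,\zeta_i\rangle-\tau/2)_+^2\le Ce^{-cs}$. Apply (6) to these variables, truncated at $CK\log^2N$, and take a union bound over $k$ and over a $1/2$-net of the unit sphere of size at most $5^K$. For every $v$ in the net,

$$\sum_{i\in\mathcal C_k}(\langle v,\zeta_i\rangle-\tau/2)_+^2\le CN_ke^{-cs}+CK^2\log^3N\le\kappa^2N_k/4 .$$

The last inequality uses $s\ge C_*\log(eK)$ and (5). The norm of a vector is at most twice its largest inner product with the net, so Cauchy–Schwarz gives the first part of (14).

The sum in the second part has mean zero. Coordinatewise Bernstein bounds make its norm at most $C\sqrt{KN_k\log N}$, which is at most $\kappa N_k$ by (5).

**Step 3: the k-means centers.** Let $\hat\mu_1,\dots,\hat\mu_K$ be the optimal centers, and let $I_{kl}=\{i\in\mathcal C_k:\hat z_i=l\}$. Define

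$$q_{kl}=\frac{|I_{kl}|}{N_k},\qquad r_{kl}=\frac{\|\hat\mu_l-\mu_k\|}{\Delta_k},\qquad y_{kl}=\frac1{N_k}\sum_{i\in I_{kl}}\zeta_i,\qquad\Theta^2=\sum_{k,l}q_{kl}r_{kl}^2 .$$

Compare the optimal cost with the cost of the labels $z$ and centers $\mu_k$, and expand the squares. Since $N_k\Delta_k^2=N\Delta^2$, (13) gives

$$\Theta^2\le2\sum_{k,l}r_{kl}\|y_{kl}\|+Cc_*\Theta/\sqrt K.\tag{15}$$

Let $l(k)$ minimize $r_{kl}$, and write $r_k=r_{k,l(k)}$. Then $\sum_kr_k^2\le\Theta^2$. We next show that

$$\sum_k\sum_{l\ne l(k)}q_{kl}\le2\Theta^2.\tag{16}$$

The open balls of radius $\Delta_k$ around $\mu_k$ are disjoint. If ball $k$ contains at most one center, then $r_{kl}\ge1$ for $l\ne l(k)$. Such indices $k$ contribute at most $\Theta^2$ in total to (16). Each ball with two or more centers contributes at most 1. There are no more such balls than empty balls, and each empty ball contributes at least 1 to $\Theta^2$. This proves (16).

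By (14), $\|y_{kl}\|\le\tau q_{kl}+\kappa\sqrt{q_{kl}}$ and $\|y_{k,l(k)}\|\le\kappa+\sum_{l\ne l(k)}\|y_{kl}\|$. Using $r_k\le r_{kl}$, Cauchy–Schwarz and (16),

$$\sum_{k,l}r_{kl}\|y_{kl}\|\le\kappa\sum_kr_k+2\sum_k\sum_{l\ne l(k)}r_{kl}(\tau q_{kl}+\kappa\sqrt{q_{kl}})\le3\kappa K\Theta+2\sqrt2\,\tau\Theta^2 .$$

Since $4\sqrt2\,\tau<1/2$, (15) now gives $\Theta\le12\kappa K+Cc_*/\sqrt K\le\tau/\sqrt K$. Each ball therefore contains exactly one center. After relabeling, with $\tilde\mu_k=\mu_k$,

$$\|\hat\mu_k-\mu_k\|\le\tau\Delta_k,\qquad\|\hat\mu_k-\tilde\mu_k\|\le\tau\Delta_k/\sqrt K.\tag{17}$$

**Step 4: individual nodes.** Let $v_{kl}$ and $\hat v_{kl}$ be the unit vectors along $\tilde\mu_l-\tilde\mu_k$ and $\hat\mu_l-\hat\mu_k$. By (12) and (17),

$$\|\hat\mu_l-\hat\mu_k\|\ge(1-\tau)(\Delta_k+\Delta_l),\qquad\|\hat v_{kl}-v_{kl}\|\le1/\sqrt K .$$

Every node is assigned to a nearest center. If $i\in\mathcal C_k$ is assigned to $l\ne k$, then $\langle\hat u_i-\hat\mu_k,\hat v_{kl}\rangle\ge(1-\tau)\Delta_k/2$. This implies

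$$\langle\zeta_i,v_{kl}\rangle+\|\zeta_i\|_\infty+\|\eta_i\|/\Delta_k\ge3/8 .$$

By (13), a misclustered node must therefore satisfy

$$\max_{l\ne k}\langle\zeta_i,v_{kl}\rangle\ge\tfrac18,\quad\text{or}\quad\|\zeta_i\|_\infty\ge\tfrac18,\quad\text{or}\quad D_i>2m.\tag{18}$$

This event depends only on row $i$. Its probability is at most $CKe^{-cs}+e^{-m/3}\le e^{-c_1s}$, for a constant $c_1>0$.

If $c_1s\ge3\log N$, then no node satisfies (18), with probability at least $1-N^{-2}$. Otherwise $Ne^{-c_1s/6}\ge\sqrt N$. By (6), the number of nodes satisfying (18) is then likely to be at most

$$2Ne^{-c_1s}+10\log N\le Ne^{-c_1s/6}.$$

Adding the failure probabilities proves the first assertion.

**Step 5: the variant with Step 4′.** By Theorem 1, the sample is labeled correctly, and $\hat\mu_k$ is the average of $\hat u_j$ over $\mathcal S_k$. Now let $\tilde\mu_k$ be the corresponding average of $u_j$.

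By (12), $\mathbb E\exp\{cs(\langle v,\zeta_j\rangle-\tau/8)\}\le2$ for a small $c$. Finner's inequality and a $1/2$-net then give

$$\mathbb P(\|\tilde\mu_k-\mu_k\|>\tau\Delta_k/2)\le5^Ke^{-csn_k}.$$

Also, the average of $D_j$ over $\mathcal S_k$ is at most $2m$, except with probability $e^{-cmn_k}$. When it is, (13) gives $\|\hat\mu_k-\tilde\mu_k\|\le\tau\Delta_k/(2\sqrt K)$. Since $sn_k\ge C_*(K+\log N)$, it is likely that (17) holds for all $k$.

The points $\tilde\mu_k$ depend only on edges within $\mathcal S$, which are independent of the unsampled rows. Conditional on those edges, the directions $v_{kl}$ are fixed, and Step 4 applies to the unsampled nodes. ∎

### B.4. Proof of Proposition 2

Reveal the labels $z_{\mathcal S}$ to the estimator, and condition on any independent randomness it uses. Given $z_{\mathcal S}$, the pairs $(z_i,a_i)$ with $i\notin\mathcal S$ are independent and identically distributed, and they are independent of the edges within $\mathcal S$. Let $\mathcal E$ be the Bayes error for predicting $z_i$ from $a_i$ and $z_{\mathcal S}$.

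Put $\varepsilon_i=1-\max_k\mathbb P(z_i=k\mid a_i,z_{\mathcal S})$. Given $z_{\mathcal S}$, these variables are independent with mean $\mathcal E$. Given also $A^s$, and for a fixed map $\phi$, the errors on unsampled nodes are independent and have probabilities at least $\varepsilon_i$.

Apply Hoeffding's inequality at both stages, with a union bound over the $K^K$ maps at the second. With probability at least $1-1/N$,

$$\mathcal R\ge(1-n/N)\,\mathcal E-C\sqrt{K\log N/N}.\tag{19}$$

Let $P_k$ be the law of $a^{(k)}$. Then $\mathrm{KL}(P_k\|P_l)\le C(n_k+n_l)\rho\beta^2$. The two error probabilities of any test between $P_k$ and $P_l$ sum to at least $\frac12e^{-\mathrm{KL}(P_k\|P_l)}$ (the Bretagnolle–Huber inequality; see Tsybakov, 2009). Pair each $k$ with $k+1$ modulo $K$. Jensen's inequality gives

$$\mathcal E\ge\frac1{4K}\sum_ke^{-C(n_k+n_{k+1})\rho\beta^2}\ge\frac14e^{-2Cn\rho\beta^2/K}.$$

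Substituting into (19) completes the proof. ∎

### B.5. Proof of Theorem 3

Put $b=1-\beta$, $\theta=\log(1/b)$ and $\bar m=m/K$. Then $h=\theta-\beta$.

**Part (a).** Since $n/K\gg\log K$, with probability tending to one we have $N_k\sim N/K$ and $n_k\sim n/K$ uniformly in $k$. Condition on such labels. Assumptions (A1)–(A3) then hold for large $N$.

If $\bar m/\log K\to\infty$, Theorem 2 gives the result for SSC. By passing to subsequences, we may therefore assume in Steps 1–3 that $\bar m/\log K$ has a finite limit greater than $1/h$.

**Step 1: removing the normalization.** Define

$$\xi_{ia}=\frac{Y_{ia}-b\rho n_a}{\beta\bar m},\qquad\vartheta^2=\frac{\beta^2\bar m}b,\qquad\Psi=\frac{\vartheta}{\sqrt N}(\xi_{ia})_{i,a},\qquad\Psi'=\sqrt{bm}\,D_r^{-1/2}\Psi .$$

The coordinates of $\xi_i$ are independent. For $a\ne z_i$, the variable $\vartheta\xi_{ia}$ has mean zero, variance $1+o(1)$ and bounded fourth moment. Also $\mathbb E(\xi_{iz_i}-1)^4\to0$. Hence $\mathbb E\Psi^\top\Psi$ is diagonal with entries $1+o(1)$. Each entry of $\Psi^\top\Psi$ has variance $O(\bar m^2/N)$, so $\|\Psi^\top\Psi-I\|=o_P(1)$ by (5).

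Next, $\mathbb ED_i=bm+O(\bar m)$ and $\bar m\le\sqrt m$. Splitting at $D_i=bm/2$ gives $\mathbb E(\sqrt{bm}\,D_i^{-1/2}-1)^4\le C/m^2$. Since $\mathbb E\|\Psi_i\|^4\le CK^2/N^2$, Cauchy–Schwarz yields

$$\mathbb E\|\Psi'-\Psi\|_F^2\le CK/m\to0 .$$

Theorem 1 gives $\|\widehat UO-X\Sigma^{-1/2}\|_F=o_P(1)$. Thus both $X\Sigma^{-1/2}$ and $\Psi'$ have all singular values $1+o_P(1)$. Their column spaces lie in the span of $D_r^{-1/2}\mathbf 1$ and the columns of $X$, which has dimension at most $K+1$. The projections onto the two column spaces therefore differ by at most $\sqrt2$ in Frobenius norm. Uniformly over orthogonal projections $\Pi$ on $\mathbb R^N$,

$$\|\Pi\widehat U\|_F=\{1+o_P(1)\}\|\Pi\Psi\|_F+O_P(1).\tag{20}$$

The k-means partition maximizes $\|\Pi\widehat U\|_F$, where $\Pi$ averages within clusters. For the true partition, Jensen's inequality gives

$$\|\Pi\Psi\|_F\ge\frac{\vartheta}N\sum_i\xi_{iz_i}=\vartheta\{1-o_P(1)\}.$$

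Since $\vartheta\to\infty$, (20) implies the same lower bound for the k-means partition.

Fix a $(1/K)$-net of the unit sphere of size at most $(3K)^K$. For each estimated cluster $l$, let $v_l$ be a net point nearest to the direction of its average of $\xi_i$, chosen arbitrarily if that direction is undefined. Jensen's inequality gives

$$\frac1N\sum_i\langle v_{\hat z_i},\xi_i\rangle_+^2\ge1-o_P(1).\tag{21}$$

**Step 2: a uniform bound on the noise.** Fix any net points $v_1,\dots,v_K$. For $i\in\mathcal C_k$, put $H_{il}=\sum_{a\ne k}v_{la}\xi_{ia}$. The inequality $e^{\theta x}-1-\theta x\le x^2(e^\theta-1-\theta)$ for $|x|\le1$ gives

$$\log\mathbb Ee^{\theta\beta\bar mH_{il}}\le\{1+o(1)\}\,\bar m(\beta-b\theta).$$

For a sufficiently small fixed $\delta\in(0,1/4)$, it follows that

$$\mathbb Ee^{\theta\beta\bar m(H_{il}-1+2\delta)}\le e^{-\bar m\{h-2\delta\theta\beta-o(1)\}}=o(1/K).\tag{22}$$

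Define

$$\varrho_i=\max_l\big\{\langle v_l,\xi_i\rangle-\max(1-\delta,v_{lk})\big\}_+ .$$

Treating the cases $v_{lk}\le\delta$ and $v_{lk}>\delta$ separately shows that

$$\varrho_i^2\le2(\xi_{ik}-1)^2+2\sum_l(H_{il}-1+2\delta)_+^2+2\sum_{l:\,v_{lk}>\delta}H_{il}^2 .$$

The first term has expectation $o(1)$. So does the second, by (22) and $x_+^2\le e^{\theta\beta\bar mx}$. At most $K/\delta^2$ pairs $(l,k)$ have $v_{lk}>\delta$, and $\mathbb EH_{il}^2\le C/\bar m$. The expectation of the third term, averaged over $i$, is thus at most $C/(\delta^2\bar m)$. Consequently $N^{-1}\sum_i\mathbb E\varrho_i^2\to0$, uniformly in the choice of net points.

With probability tending to one, $\varrho_i^2\le\|\xi_i\|^2\le CK\log^2N$ for all $i$ and all choices. Apply (6) to the truncated variables, and take a union bound over the at most $(3K)^{K^2}$ choices. The additional term is at most $CK^3\log^3N=o(N)$. Hence

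$$\max_{v_1,\dots,v_K}\frac1N\sum_i\varrho_i^2=o_P(1).\tag{23}$$

**Step 3: identifying the clusters.** By (21), (23) and Minkowski's inequality,

$$\frac1N\sum_i\max(1-\delta,v_{\hat z_i,z_i})^2\ge1-o_P(1).$$

Each summand is at most one. Thus $v_{\hat z_i,z_i}>1-\delta>3/4$ for all but $o_P(N)$ nodes. A unit vector has at most one coordinate above $3/4$, so there is a map $\phi:[K]\to[K]$ with $z_i=\phi(\hat z_i)$ for all but $o_P(N)$ nodes.

Because $N_k\sim N/K$, this map misses only $o_P(K)$ values. Therefore only $o_P(K)$ values have more than one preimage. Discarding the corresponding communities and extending the remaining injection to a permutation gives $\mathcal R=o_P(1)$.

For the voting rule, Theorem 1 labels the sample exactly. Inequality (22) holds whenever $\liminf n/n^*>1$. Applied to coordinate vectors, it shows that $\max_{a\ne z_i}\xi_{ia}\le1-2\delta$ with probability tending to one, while $\xi_{iz_i}\to1$ in probability. Since $Y_{ia}/\bar m=b+\beta\xi_{ia}+o(1)$ uniformly, each vote is correct with probability tending to one. Markov's inequality completes part (a).

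**Part (b).** Chernoff's inequality and $\rho\to0$ give $\max_kn_k\rho\le\bar m+o_P(\log K)$. So, for some fixed $\delta>0$, with probability tending to one,

$$h\max_kn_k\rho\le(1-2\delta)\log K.$$

Condition on such $z_{\mathcal S}$. We use the standard strong converse argument from channel coding.

Let $P_0$ be the law of a row with independent Bernoulli$(b\rho)$ entries, and put $\ell_k=\log(dP_k/dP_0)$. Under $P_k$, the variable $\ell_k$ has mean $n_k\rho\{h+o(1)\}$ and variance $O(\log K)$. By Chebyshev's inequality,

$$\max_kP_k\{\ell_k>(1-\delta)\log K\}\to0.$$

For any partition of the possible rows into decision regions $\Omega_1,\dots,\Omega_K$,

$$\frac1K\sum_kP_k(\Omega_k)\le o(1)+K^{-\delta}\sum_kP_0(\Omega_k)=o(1).$$

Hence the Bayes error $\mathcal E$ tends to one. Since $n/N\to0$ and $K\log N/N\to0$, (19) gives $\mathcal R\to1$ in probability. ∎
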